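# Exponentially long cutting plane runs in image segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl, Storvik and Fadnes gave two integer programming models for segmenting an image into $\kappa$ classes. The smaller model has a weak LP relaxation. It may be strengthened by the set difference inequalities, and a most violated one is found by $\kappa$ comparisons. We study the cutting plane algorithm which adds, in each round, a most violated inequality for every edge that has one. With the separation rule of Dahl et al., the worst-case number of rounds on grids with at most $m$ edges is $\Theta(m2^\kappa)$, provided that $\kappa\ge4$ and $m$ exceeds a constant times $\log\kappa$. With the same rule, and integer data of constant size, the lower bound on the energy may stay a factor $\kappa^{\Omega(1)}$ below the optimum for $2^{\kappa^{\Omega(1)}}$ rounds. We also give images on which the algorithm needs $2^{\Omega(\kappa)}$ rounds however ties are broken. In the last two results the number of pixels is polynomial in $\kappa$.

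*Keywords: Integer programming, image analysis, cutting planes, lower bounds.*

## 1 Introduction

To segment a noisy image is to assign a class to each of its pixels. Under a Potts prior, a most probable segmentation minimizes an energy with one term for each pixel and one for each pair of neighbors. The corresponding integer programs are very large, so the number of variables in a formulation matters.

Dahl, Storvik and Fadnes [4] proposed two formulations. The first has $\kappa$ variables for each neighbor pair. Its relaxation (LP1) is strong: Kleinberg and Tardos [6] showed that its value is at least half the minimum energy. The second has only one variable for each pair, and its relaxation (LP2) is weaker. Building on [3], it was observed in [4] that (LP2) may be strengthened by the *set difference inequalities*, and that these are very easy to separate. With all of them one recovers the bound of (LP1). This suggests keeping the small model and adding violated inequalities as they are needed.

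In this paper we determine how slow that algorithm can be. All our examples are rectangular grids with a constant smoothing parameter.

* With the separation rule of [4], the algorithm may generate a constant fraction of *all* set difference inequalities, one per round (Theorem 4.1). This happens although every linear program in the run has a unique optimum and (LP1) has an integral one.
* No way of breaking ties avoids an exponential number of rounds (Theorem 6.1).
* With the rule of [4], stopping early does not help. On an image of size polynomial in $p$, with integer data of constant size, the bound after $2^p$ rounds is at most a fraction $2/p$ of the optimum, while (LP1) is almost exact (Theorem 6.2).

The algorithm is a case of Kelley's method [5]. This method is often fast in practice, but it lacks general quantitative guarantees, see [2]. A carefully modified version is polynomial for perfect matchings [1]. The classical exponential example [8, Section 3.3.2] uses a nonpolyhedral function and an unfavorable choice among optimal solutions. Closest to our results are the exponential bounds of Zhang and Sandholm [13] for the related double oracle algorithm. For partially observable stochastic games their bound needs no assumption on ties. For zero-sum games in tree form, which have compact linear programs, it needs adversarial tie-breaking. We know of no earlier superpolynomial bound for the set difference inequalities.

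As in the example of Klee and Minty [7] for the simplex method, we force the algorithm through the points of a cube. We also use the idea, due to Průša and Werner [10], of encoding linear equations in a Potts instance. We prove the version that we need, since it must work on a grid and already in (LP2).

The algorithm is defined in section 2, and section 3 explains how images encode linear equations. The tight bound is proved in section 4. Section 5 develops a more flexible counting construction, from which the other two results are derived in section 6.

## 2 The problem and the cutting plane algorithm

Let $G=(V,E)$ be a rectangular grid graph with $n$ pixels and $m$ edges, and let $K$ be a set of $\kappa$ classes. When we write $e=[u,v]$, the pixel $u$ is the upper or the left one. An instance consists of a number $\beta>0$ and costs $g_{v,k}\ge0$ with $\min_k g_{v,k}=0$ for each $v$. The problem (LP2) is

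$$
\begin{array}{lll}
\min & H=\sum_{v,k}g_{v,k}x_{v,k}+\beta\sum_e z_e\\
\text{s.t.} & |x_{u,k}-x_{v,k}|\le z_e & \text{for } k\in K,\ e=[u,v]\in E;\\
& \sum_k x_{v,k}=1 & \text{for } v\in V;\\
& 0\le x_{v,k},\,z_e\le1 .
\end{array}\tag{1}
$$

With integrality constraints this is the segmentation problem, which we denote by (ILP). In the notation of [4] we have $z_e=1-y'_e$ and $g_{v,k}=\max_l d_{v,l}-d_{v,k}$. We call $H$ the *energy*, and $v(\cdot)$ denotes an optimal value.

For $T\subseteq K$ write $x_v(T)=\sum_{k\in T}x_{v,k}$. The set difference inequalities for $e=[u,v]$ are

$$x_v(T)-x_u(T)\le z_e\qquad(T\subseteq K).\tag{2}$$

Replacing $T$ by its complement changes the sign of the left side. Thus (LP2) contains the inequalities for the singletons and their complements. The largest left side in (2) is

$$\delta_e=1-\sum_k\min\{x_{u,k},x_{v,k}\}.$$

The first model of [4] charges $\beta\delta_e$ for the edge $e$. We may therefore identify (LP1) with the program consisting of (1) and all the inequalities (2).

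**Algorithm CP.** Start with (LP2). In each *round*, find an optimal solution of the current program. Stop if $z_e\ge\delta_e$ for all $e$. Otherwise, for each edge with $z_e<\delta_e$, add a most violated inequality (2).

A set $T$ gives a most violated inequality exactly when it contains all $k$ with $x_{v,k}>x_{u,k}$ and no $k$ with $x_{v,k}<x_{u,k}$. The separation routine in [4] uses the set $S^+=\{k:x_{u,k}\ge x_{v,k}\}$ and the inequality $x_u(S^+)-x_v(S^+)\le z_e$. This is (2) with

$$T=\{k: x_{v,k}>x_{u,k}\},\tag{3}$$

and we call this choice the *standard rule*. In our examples for this rule only vertical edges are ever violated. The opposite orientation of the edges, or a strict inequality in $S^+$, is therefore covered by turning the image upside down.

Three simple bounds put the results in perspective. Algorithm CP takes at most $m2^\kappa$ rounds, as no inequality is added twice. Some $n\kappa+m$ of the inequalities suffice to obtain $v(LP1)$, as one sees from an optimal basis. Finally, $\delta_e\le(\kappa/2)\|x_u-x_v\|_\infty$, so for $\kappa\ge2$ the first round already gives a bound of at least $(2/\kappa)\,v(LP1)$.

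## 3 Images that encode linear equations

### 3.1 Lists and penalties

We take $\beta=1$ and scale the data at the end. We describe an instance by a nonempty *list* $L_v\subseteq K$ for each pixel, an affine function $\lambda_e$ of $(x_u,x_v)$ for each edge $e=[u,v]$, and a linear function $c(x)$.

For $k\in L_v$, let $g_{v,k}$ be the coefficient of $x_{v,k}$ in $c-\sum_e\lambda_e$, shifted so that the minimum over $L_v$ is zero. In all our constructions, the coefficients that $c$ or a single $\lambda_e$ has on the list of a pixel lie in an interval of length one. Hence $g_{v,k}\le5$ for $k\in L_v$. For $k\notin L_v$ we put $g_{v,k}=10$.

Call a point *admissible* if each $x_v$ is supported on $L_v$. Every optimal solution is admissible, whichever inequalities (2) have been added. Indeed, moving mass $\varepsilon$ from an unlisted class to a listed one saves at least $5\varepsilon$, and feasibility is restored by raising at most four variables $z_e$ by at most $\varepsilon$ each. From now on we consider admissible points only. For these,

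$$H=\text{constant}+\sum_e P_e+c(x),\qquad P_e:=z_e-\lambda_e(x).\tag{4}$$

We call $P_e$ the *penalty* of $e$. Most edges will be of one of three *ordinary* types. In the descriptions $u$ and $v$ may be the ends of the edge in either order.

* A *wire* has $\lambda_e=0$. Its *condition* is $x_u=x_v$.
* A *background edge* has $L_v=\{1\}$ and $\lambda_e=1-x_{u,1}$. It has no condition.
* A *link preserving class $i$* has $L_v=\{i,j\}$, and $L_u=\{i,k\}$ or $L_u=\{i,j,k\}$, for distinct classes $i,j,k$. Here $\lambda_e=\frac12x_{u,k}+\frac12(x_{v,j}-x_{u,j})$. The condition is $x_{u,i}=x_{v,i}$.

**Lemma 3.1** *At a feasible point of (LP2) we have $P_e\ge\|x_u-x_v\|_\infty$ for a wire, $P_e\ge0$ for a background edge, and $P_e\ge\frac12|x_{u,i}-x_{v,i}|$ for a link. If the condition of an ordinary edge holds, then $\lambda_e=\delta_e$.*

**Proof.** The statements for wires and background edges are immediate. For a link, both $x_{u,k}$ and $x_{v,j}-x_{u,j}$ are at most $z_e$. Their mean is $\lambda_e$ and their difference is $x_{v,i}-x_{u,i}$, which gives the bound. If the difference is zero, then $x_v$ arises from $x_u$ by moving mass $x_{u,k}$ from $k$ to $j$. Thus $\delta_e=x_{u,k}=\lambda_e$. □

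So an ordinary edge can have zero penalty exactly when its condition holds. It then satisfies all the inequalities (2), and Algorithm CP adds nothing there.

### 3.2 Sum systems

A *sum system* has variables in $[0,1]$ and equations of the forms $\zeta+\zeta'=\zeta''$ and $\zeta=1$. A variable may occur twice in an equation, as in the *halving* $\zeta+\zeta=\zeta''$.

We represent a variable by a *register*. This is a tree of pixels with two-element lists, joined by links and by wires between equal lists. One class is marked in each list, in such a way that the edge conditions say that all the marked classes have the same mass. This mass is the value of the variable. A link replaces either the marked or the unmarked class by a third class. Using the classes $1,2,3$, we can thus pass from any pair of marked and unmarked classes to any other by at most three links.

An equation $\zeta+\zeta'=\zeta''$ is represented by a *junction*. This is a pixel with list $\{1,2,3\}$ and three links, which preserve the classes $1$, $2$ and $3$. They lead to a pixel of $\zeta$ where $1$ is marked, a pixel of $\zeta'$ where $2$ is marked, and a pixel of $\zeta''$ where $3$ is unmarked. The conditions give the junction the masses $\zeta$, $\zeta'$ and $1-\zeta''$, which must sum to one. To represent $\zeta=1$, we extend the register by a wire from a pixel where $1$ is marked to a pixel with list $\{1\}$.

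A *drawing* of the system places the registers and junctions in a rectangle without unintended adjacencies. The remaining *background pixels* get the list $\{1\}$, and the edges meeting them are background edges. Lemma 3.1 gives two facts about a drawing.

(D1) The feasible points with all penalties zero correspond one-to-one to the solutions of the sum system.

(D2) At any feasible point of (LP2), read each variable at a fixed pixel of its register. Then each equation holds with an error of at most four times the total penalty on its junction links and on the registers of its variables.

For (D2), note that a value changes by at most $2P_e$ across an edge $e$, and that an equation uses each register at most twice.

**Lemma 3.2** *Let $Q\subseteq[0,1]^N$ be given by rational linear inequalities. Then $Q$ is a projection of the solution set of a sum system which has a drawing of size polynomial in the encoding length of the inequalities. We may require that the registers of prescribed variables end in the top row, in a prescribed order, and that the register of one further variable reaches the left side.*

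**Proof.** Write each inequality with nonnegative integer coefficients and a positive integer constant on both sides. Divide by a power of two which exceeds the sum of all these numbers. By binary expansion, each side is now a sum of polynomially many terms $2^{-i}\zeta$ and $2^{-i}$. These terms are obtained by halvings. The two sides are obtained by additions whose results stay in $[0,1]$. One more addition, with a slack variable, expresses the inequality.

Give each variable a vertical track. Give each occurrence of a variable in an addition its own horizontal track, which branches off to the right. Let the three tracks of an addition be consecutive and meet in a junction to the right of all vertical tracks. The vertical tracks may be ordered and extended as required.

It remains to remove the crossings. Where tracks with values $\zeta$ and $\eta$ cross, use the well-known crossover

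$$a+a=\zeta,\quad b+b=\eta,\quad a+b=s,\quad a'+b=s,\quad a+b'=s,\quad a'+a'=\zeta',\quad b'+b'=\eta'.$$

For all $\zeta,\eta\in[0,1]$ this has a unique solution, which lies in $[0,1]$ and has $\zeta'=\zeta$ and $\eta'=\eta$. Its incidence graph is planar, with $\zeta,\eta,\zeta',\eta'$ on the outer face in this order. Hence it has a drawing of constant size, which fits if the tracks are a sufficiently large constant distance apart. □

## 4 The worst-case number of rounds

For an integer $0\le t<2^p$ we write $t=\sum_{i=1}^p t_i2^{i-1}$ with $t_i\in\{0,1\}$. If $t_k=1$, let $t^{(k)}$ be the number which agrees with $t$ above position $k$, has a zero in position $k$, and has ones below. Note that $t^{(k)}<t$.

**Theorem 4.1** *For all $\kappa\ge4$ and $M\ge1$ there is an instance on a grid with $O(1)$ rows and $O(M+\log\kappa)$ columns on which Algorithm CP with the standard rule takes exactly*

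$$M(2^{\kappa-3}-1)+1$$

*rounds. Every program in the run has a unique optimal solution, and the last solution is integral. The data have encoding length polynomial in $M$ and $\kappa$.*

**Proof.** Let $p=\kappa-3$ and $K=\{1,2,3,k_1,\dots,k_p\}$. Let $h$ be the least integer with $2^h>p$, and put $\Gamma=2^{-h}$. Consider the sum system

$$\sigma_i+\sigma_i=\sigma_{i-1}\quad(1\le i\le h),\qquad \sigma_{h+l}+\gamma_l=\sigma_{h+l-1}\quad(1\le l<M),$$

and write $\gamma_M=\sigma_{h+M-1}$. A solution is determined by $\gamma=(\gamma_1,\dots,\gamma_M)$, which may be any nonnegative vector with sum at most $\Gamma$. The equations form a chain. We draw them from left to right in a strip of constant height, with the registers of the $\gamma_l$ hanging down.

Let the register of $\gamma_l$ end in a pixel $u_l$ with list $\{1,2\}$, where $2$ is marked. Below it place a pixel $v_l$ with list $\{3,k_1,\dots,k_p\}$, whose other neighbors are background pixels. For the edge $e_l=[u_l,v_l]$ take $\lambda_{e_l}=x_{u_l,1}$. Its penalty is nonnegative in (LP2). Write $y_{l,i}$ for the mass of $k_i$ at $v_l$, and put

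$$c(x)=\varepsilon\sum_{l=1}^M\Big(\sum_{i=1}^p2^{i-1}y_{l,i}-l\,2^p\,x_{u_l,2}\Big).$$

The choice $\gamma=0$, $y=0$ gives an integral point with all penalties zero, and this point satisfies all of (2). By Cramer's rule, a positive total penalty at a vertex of any program between (LP2) and (LP1) is at least $1/(2(n\kappa+m)!)$. Hence there is an $\varepsilon>0$ of polynomial encoding length such that all optimal solutions of all these programs have zero penalties. It remains to minimize $c$ over such points.

At such a point $z_{e_l}=1-\gamma_l$. For $0\le\tau<2^p$, the inequality (2) on $e_l$ for the set $T_\tau=\{3\}\cup\{k_i:\tau_i=1\}$ then reads

$$\sum_{i:\,\tau_i=0}y_{l,i}\ \ge\ \gamma_l.\tag{5}$$

The case $\tau=0$ belongs to (LP2). The other inequalities of (LP2) on $e_l$ are $\gamma_l\le1-\gamma_l$ and $y_{l,i}\le1-\gamma_l$. They hold at all points considered below, since $\Gamma\le\frac12$.

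Say that $e_l$ is in *state* $t$ if the sets added on $e_l$ are $T_1,\dots,T_{t-1}$. Initially every $e_l$ is in state $1$.

Suppose that $e_l$ is in a state $t<2^p$. For each $k$ with $t_k=1$, the inequality (5) for $\tau=t^{(k)}$ is

$$y_{l,k}+\sum_{i>k,\ t_i=0}y_{l,i}\ge\gamma_l .$$

Multiply it by $2^{k-1}$ and sum over these $k$. A variable $y_{l,i}$ with $t_i=0$ gets a coefficient smaller than $2^{i-1}$. Therefore

$$\sum_i2^{i-1}y_{l,i}\ge t\gamma_l,$$

with equality only if $y_{l,i}=t_i\gamma_l$ for all $i$. This vector does satisfy (5) for all $\tau<t$, since $t$ has a one in some position where $\tau$ has a zero.

So, for given $\gamma_l$, the least contribution of $e_l$ to $c$ is $\varepsilon(t-l2^p)\gamma_l$. The factor $t-l2^p$ lies strictly between $-l2^p$ and $-(l-1)2^p$. In state $2^p$, on the other hand, (5) with $\tau=2^p-1$ forces $\gamma_l=0$.

Let $l$ be the largest index whose state $t$ is less than $2^p$. We have shown that the unique optimum has $\gamma_l=\Gamma$ and $y_{l,i}=t_i\Gamma$, while all other components of $\gamma$ and $y$ vanish. Then $z_{e_l}=1-\Gamma<1=\delta_{e_l}$, and no other edge is violated. Since $p\Gamma<1$, the support of $x_{v_l}$ is $T_t$, and (3) selects this set. Thus $e_l$ moves to state $t+1$.

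After $M(2^p-1)$ rounds every $e_l$ is in state $2^p$. The next round gives the integral point $\gamma=0$, $y=0$, and the algorithm stops. □

Taking $M$ proportional to $m$ and using the upper bound from section 2, we obtain the following result.

**Corollary 4.2** *There is a constant $C_0$ such that, for $\kappa\ge4$ and $m\ge C_0\log\kappa$, the worst-case number of rounds of Algorithm CP with the standard rule, over grids with at most $m$ edges, is $\Theta(m2^\kappa)$.*

## 5 A general counting construction

The example above depends on ties: a class with mass zero at both ends of an edge is left out of $T$. It also needs data of high precision. To go further, we let a Boolean circuit prescribe the masses in each state. In this section and the next, "polynomial" means polynomial in the number $p$ of bits.

### 5.1 Counters

Consider a circuit of NAND gates, of polynomial size, with inputs $\xi_1,\dots,\xi_p$. Describe a gate with inputs $a,b$ and output $o$ by

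$$o\ge1-a,\qquad o\ge1-b,\qquad o\le2-a-b,$$

with all variables in $[0,1]$. This standard construction (see [12]) gives a polytope $W$ in which integral inputs determine all other coordinates.

The *states* are now the integers $0\le t\le2^p-2$. Let $\xi^t\in W$ be the point with inputs $t_1,\dots,t_p$. We allow the description of $W$ to include further linear constraints, of polynomial total length, which hold at every $\xi^t$. Let $k(t)$ be the lowest position in which $t$ has a zero. Our circuits have outputs $\chi_1,\dots,\chi_p$, where $\chi_k=1$ at $\xi^t$ if and only if $k=k(t)$.

A *counter* is a family of linear inequalities $(C_\tau)$, one for each state $\tau$ and each of polynomial encoding length, with two properties.

(a) The point $\xi^t$ satisfies $(C_\tau)$ whenever $t>\tau$.

(b) If $\xi\in W$ satisfies $(C_\tau)$, and $\xi_i=\tau_i$ for all inputs $i>k(\tau)$, then $\xi_{k(\tau)}=1$.

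Let $W_t$ be the set of points in $W$ which satisfy $(C_\tau)$ for all $\tau<t$.

**Lemma 5.1** *For every counter there is a linear function $\omega:W\to[0,1]$ of polynomial encoding length such that, for each state $t$, the point $\xi^t$ is the unique minimizer of $\omega$ over $W_t$.*

**Proof.** By (a), $\xi^t\in W_t$. Let $\xi\in W_t$ agree with $t$ in the inputs above position $k$. If $t_k=0$, then $\xi_k\ge t_k$. If $t_k=1$, then (b) with $\tau=t^{(k)}$ gives $\xi_k=1$. Hence $\xi^t$ minimizes $(\xi_p,\dots,\xi_1)$ lexicographically over $W_t$. It is the only minimizer, as its inputs are integral.

The vertices of $W_t$ have polynomial encoding length, uniformly in $t$ [11, Theorem 10.2]. So there is a number $\Delta=2^{-\mathrm{poly}(p)}$ such that each coordinate of a vertex is either $0$ or at least $\Delta$. For a vertex other than $\xi^t$, the highest input that differs from $t$ therefore exceeds its value in $t$ by at least $\Delta$. It follows that $\omega(\xi)=\sum_{i=1}^p(\Delta/4)^{p+1-i}\xi_i$ has the required property. □

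### 5.2 Regions and probes

A *region* is a connected set of pixels with a common list, disjoint from $\{1,2,3\}$, in which all internal edges are wires. A *probe* for a class $j$ in this list is a register pixel $w$ with list $\{1,j\}$, where $j$ is marked, lying directly below a pixel $v$ of the region. Write $a=x_{v,j}$ and $b=x_{w,j}$. For a parameter $\alpha\in[1/\kappa,1/2]$, the *probe edge* $e=[v,w]$ has

$$\lambda_e=(1-\alpha)(1-b)+\alpha(1-a).$$

Here $\delta_e=1-\min\{a,b\}$, and the inequality (2) for $T=\{1,j\}$ is

$$z_e\ge1-a.\tag{6}$$

**Lemma 5.2** *(i) In (LP2) a probe edge has $P_e\ge-\alpha(1-a)/2$. Equality holds if and only if $b=(1+a)/2$ and $z_e=(1-a)/2$.*

*(ii) Once (6) has been added, $P_e\ge\alpha|a-b|$. If $a=b$, then $\lambda_e=\delta_e$.*

**Proof.** (LP2) contains $z_e\ge1-b$ and $z_e\ge b-a$. Combining these with weights $1-\alpha/2$ and $\alpha/2$ gives (i). Part (ii) follows from $z_e\ge\max\{1-a,1-b\}$. □

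Thus, once (6) is present, a probe edge behaves like an ordinary edge with the condition $a=b$. We shall arrange that all the inequalities (6) are added in the first round.

### 5.3 Running a counter in an image

Suppose that we are given a counter, a set $J$ of classes, and one or two regions whose lists contain $J$. For each region $R$ let $f^R$ be an affine map, of polynomial encoding length, from $W$ to the probability vectors on $J$. Let $b^0\le1$ satisfy $|J|b^0>1$. We assume that $\kappa$ and the encoding length of $b^0$ are polynomial.

Let $Q$ be the polytope of all $(\mu,\xi',\omega_0,b)$ of the form

$$\xi'=\mu\xi,\qquad \omega_0=\mu\,\omega(\xi),\qquad b^R_j=\mu f^R_j(\xi)+(1-\mu)b^0\qquad(\xi\in W,\ 0\le\mu\le1).\tag{7}$$

A linear description of $Q$ is obtained by multiplying the constant terms in the descriptions of $W$ and $f^R$ by $\mu$. Note that

$$\sum_{j\in J} b^R_j=\mu+(1-\mu)|J|b^0.\tag{8}$$

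Apply Lemma 3.2 to $Q$, and call the resulting sum system $\Sigma$. The register of $b^R_j$ ends in the top row in a probe for class $j$, below the region $R$. The register of $\omega_0$ reaches the left side. There we attach a chain of $h$ halvings $\omega_i+\omega_i=\omega_{i-1}$, and we put

$$c(x)=\omega_h/8,$$

with $\omega_h$ read at a fixed pixel. Pad the drawing to a rectangle, the *box*, whose border consists of the probes and of background pixels.

The edges of the image which are neither ordinary edges nor probe edges are called *main edges*. We require that their penalties are nonnegative in (LP2), and that their functions $\lambda_e$ have coefficients $0,\pm1$, apart from a constant term.

**Proposition 5.3** *There is a polynomially bounded $h$, independent of the sizes and shapes of the regions, such that the following holds for every state $t$. Assume that the current program contains (6) for all probes, and that*

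*(i) for each $\tau<t$ it contains an inequality (2) on a main edge which, when $z_e$ is replaced by $\lambda_e$, involves only masses of $J$ in the regions, and becomes $(C_\tau)$ when these masses are replaced by $f^R(\xi)$;*

*(ii) it has a feasible point at which all penalties are zero and each region $R$ carries the vector $f^R(\xi^t)$, with the box representing $\mu=1$ and $\xi=\xi^t$.*

*Then, in every optimal solution, all penalties are zero and each region $R$ carries $f^R(\xi^t)$.*

**Proof.** Consider an auxiliary linear program in the variables of $\Sigma$. It minimizes $\omega_0$ subject to $\Sigma$, the constraints $\sum_jb^R_j\le1$, and the inequalities in (i), with $z_e$ replaced by $\lambda_e$ and the masses replaced by the variables $b^R_j$. By (8), every feasible point has $\mu=1$. By Lemma 5.1, the optimal value is $\omega^*=\omega(\xi^t)$, and every optimum has $b^R=f^R(\xi^t)$.

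This program has polynomially many variables, and its coefficients are integers of absolute value at most $2$. By Cramer's rule, it has an optimal dual solution of $\ell_1$-norm at most $2^{\mathrm{poly}(p)}$. This bound does not depend on $t$, on $h$ or on the regions.

Now take any feasible point of the current program. All its penalties are nonnegative. For $1\le i\le h$, let $\Pi_i$ be the total penalty on the register of $\omega_i$ and on the junction links of the $i$th halving. Let $\Pi_0$ be the total penalty on all other edges, and put $\Pi=\sum_{i=0}^h\Pi_i$.

Read the variables from their registers, and read $b^R_j$ at its probe. By (D2), the equations of $\Sigma$ hold with error at most $4\Pi_0$. By Lemmas 3.1 and 5.2(ii), applied along a path, $|b^R_j-x_{v,j}|\le\Pi_0/\alpha$ for each $v\in R$. On a main edge, $z_e\le\lambda_e+\Pi_0$. Hence every constraint of the auxiliary program holds with error $O(\kappa^2)\Pi_0$. The dual solution now gives

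$$\omega_0\ge\omega^*-D\,\Pi_0,\qquad D=2^{\mathrm{poly}(p)}.$$

Choose $h$ with $2^h\ge D+4$. By (D2), $\omega_i\ge\omega_{i-1}/2-2(\Pi_i+\Pi_{i-1})$. Therefore

$$\omega_h\ \ge\ 2^{-h}(\omega_0-4\Pi_0)-4\sum_{i\ge1}\Pi_i\ \ge\ 2^{-h}\omega^*-4\Pi .$$

It follows that $\Pi+c(x)\ge\Pi/2+2^{-h}\omega^*/8$. The point in (ii) attains the value $2^{-h}\omega^*/8$. By (4), every optimum thus has $\Pi=0$ and $\omega_0=\omega^*$. It then gives an optimal solution of the auxiliary program, and the result follows. □

To verify (ii) it suffices to check the main edges, since ordinary edges and probe edges whose conditions hold satisfy all of (2) with zero penalty.

## 6 Two further lower bounds

### 6.1 Arbitrary tie-breaking

In the next example, a violated edge never has a tie in a class that is listed at either of its ends.

**Theorem 6.1** *For every $p\ge2$ there is a grid instance with $\kappa=3p+7$ classes, polynomially many pixels, and integer data bounded by $80\kappa$, on which Algorithm CP takes more than $2^p$ rounds. This holds for every choice of optimal solutions and of most violated inequalities.*

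**Proof.** *The counter.* Put $\theta=1/(20p)$. We use the following $3p+1$ affine functions on $W$, where $1\le i\le p$:

$$\varphi_0=\tfrac54-\theta,\qquad \varphi_i=\theta-\xi_i,\qquad \varphi'_i=\theta-2\theta\chi_i-\xi_i,\qquad \varphi''_i=\tfrac12\chi_i-\tfrac14+2\theta\sum_{l>i}(\chi_l+\xi_l-1).$$

Let $\tau$ be a state and $k=k(\tau)$. None of the functions vanishes at $\xi^\tau$. The positive ones are $\varphi_0$, $\varphi_k$, $\varphi''_k$, and the functions $\varphi_i,\varphi'_i$ with $i>k$ and $\tau_i=0$. As a function on $W$, their sum is

$$\Phi_\tau(\xi)=1-\xi_k+\tfrac12\chi_k-(2-2\theta)\sum_{i>k,\ \tau_i=0}\xi_i+2\theta\sum_{i>k,\ \tau_i=1}(\chi_i+\xi_i-1).$$

In particular $\Phi_\tau(\xi^\tau)=\frac32$. Let $(C_\tau)$ be the inequality $\Phi_\tau\le0$.

If $\xi$ agrees with $\tau$ in the inputs above $k$, then $\Phi_\tau(\xi)\ge1-\xi_k$. This proves (b). For (a), let $t>\tau$, and note that $\chi_i+\xi_i\le1$ at $\xi^t$. If $t$ agrees with $\tau$ above $k$, then $t_k=1$ and $\chi_k=0$, so $\Phi_\tau(\xi^t)\le0$. Otherwise some $i>k$ has $\tau_i=0$ and $t_i=1$, and $\Phi_\tau(\xi^t)\le\frac32-(2-2\theta)<0$.

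*The image.* Let $r=3p+4$, and let $S$ be the sum of all the $3p+1$ functions. Each of them has absolute value at most $2$, so $|S|<2r$. Define a vector $\psi(\xi)$ indexed by a set $J$ of $r$ classes. Its entries are the $3p+1$ functions, one entry $\psi_*=2r$, and two entries equal to $-(2r+S)/2$. The last two entries are negative. All entries have absolute value at most $2r$, and their sum is zero.

Let $K=\{1,2,3\}\cup J$. The first row of the image consists of a left region $A$ and a right region $B$, both with list $J$. The box lies below this row. We take

$$f^A_j=\frac1r,\qquad f^B_j=\frac1r+\frac{\psi_j}{4r^2},\qquad \alpha=\frac1r,\qquad b^0=\frac{r+1}{2r}.$$

The only main edge is the edge $e=[u,v]$ from $A$ to $B$, and it has $\lambda_e=x_{v,*}-x_{u,*}$.

*The first round.* Consider a region whose wires have total penalty $\Pi_R$. Let $a_j$ be the mass of $j$ above the probe for $j$. Then $\sum_ja_j\ge1-r\Pi_R$. By Lemma 5.2(i), the wires and probe edges of the region have total penalty at least

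$$\Pi_R-\frac1{2r}\Big(r-\sum_ja_j\Big)\ \ge\ \frac{\Pi_R}2-\frac{r-1}{2r}.$$

All other penalties, and $c$, are nonnegative. Hence $\sum P_e+c\ge-(r-1)/r$. This value is attained when both regions are uniform on $J$, $\mu=0$, and $z=(1-1/r)/2$ on the probe edges. That point is feasible because $r\ge3$.

Every optimum therefore has equality in Lemma 5.2(i) and zero penalty on all other edges. In each region this gives $\sum_ja_j=1$ and $b_j=(1+a_j)/2$. So $\sum_jb_j=rb^0$, and (8) yields $\mu=0$. Thus $b_j=b^0$ and $a_j=1/r$ for all $j$.

The two regions carry the same vector, so only the probe edges are violated. The probe for $j$ has strictly more mass than the region on $1$ and $j$, and strictly less on each class of $J\setminus\{j\}$. On admissible points, every most violated inequality therefore coincides with (6).

*The later rounds.* We show by induction that, for each state $t$, round $t+2$ gives zero penalties and the vectors $f^A$ and $f^B(\xi^t)$. Let $T_\tau$ be the set of classes on which $\psi(\xi^\tau)$ is positive. If the regions carry $f^A$ and $f^B(\xi)$, then

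$$x_v(T_\tau)-x_u(T_\tau)-\lambda_e=\Phi_\tau(\xi)/(4r^2).\tag{9}$$

Suppose that the sets $T_\tau$ with $\tau<t$ have been added on the main edge. By (9), assumption (i) of Proposition 5.3 holds. Assumption (ii) follows from (a) and from $|\psi_j|\le\psi_*$. So the optimal solutions are as claimed.

Since $\Phi_t(\xi^t)>0$, the main edge is violated, and no other edge is. No entry of $\psi(\xi^t)$ is zero, so every most violated set meets $J$ exactly in $T_t$. This completes the induction, and each of the first $2^p$ rounds has a violated edge.

Finally, multiplication by $8r$ makes all data integers, of size at most $80r$. □

### 6.2 A bound that stays far from the optimum

We now add an error-correcting code to the counter. Almost all the mass then moves to other classes from one state to the next, so the added inequalities miss almost all of it. The code consists of graphs of polynomials, as in the set systems of Nisan and Wigderson [9].

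**Theorem 6.2** *For every $p\ge2$ there is a grid instance with $\kappa=O(p^9)$ classes, polynomially many pixels, $\beta=8$ and all $g_{v,k}\in\{0,\dots,80\}$, which has the following properties.*

*(i) $0<v(ILP)\le(1+1/p)\,v(LP1)$.*

*(ii) Algorithm CP with the standard rule takes more than $2^p$ rounds. In each of the first $2^p$ rounds the optimal value is at most $(2/p)\,v(LP1)$. This holds for every choice of optimal solutions.*

**Proof.** *The counter.* Choose a prime $q$ with $2p^4\le q\le4p^4$. For a state $t$, let $\pi_t(X)=\sum_it_iX^{i-1}$, viewed as a polynomial over $\mathbb F_q$. Besides the $\chi_k$, the circuit has outputs $w_{k,\rho,\sigma}$ for $1\le k\le p$ and $\rho,\sigma\in\mathbb F_q$. At $\xi^t$ we have $w_{k,\rho,\sigma}=1$ if and only if $k=k(t)$ and $\sigma=\pi_t(\rho)$. We include the equation $\sum w_{k,\rho,\sigma}=q$ in the description of $W$.

The set $J$ has one class $j$ for each of the following affine functions $F_j$:

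* the *code functions* $w_{k,\rho,\sigma}$;
* for each $k$, the *control functions* $\;k(1-\chi_k)+\xi_k\;$ and, for each $i>k$,
$$1-\chi_k+2p\,\xi_i\qquad\text{and}\qquad 1-\chi_k+2p(1-\xi_i);$$
* the function $C-Z$, where $Z$ is the sum of all control functions and $C=(q+p^2+p)/(p-1)$.

On $W$ we have $p+1\le p^2(p-1)\le Z\le2p^3<C$. Hence all the $F_j$ are nonnegative, and $C-Z$ is positive. Their sum is $C+q=p(C-p-1)$. Each of them is at most $C-p-1$, since the code and control functions are at most $2p+1$. So $f=F/(C+q)$ is a probability vector with entries at most $1/p$.

Let $T_\tau$ be the support of $f(\xi^\tau)$, and let $(C_\tau)$ be the inequality $\sum_{j\in T_\tau}f_j(\xi)\le1/p$. Put $k=k(\tau)$. The control functions that vanish at $\xi^\tau$ all have index $k$. They are the first one, and one from each pair with $i>k$. Their sum is

$$Z_\tau(\xi)=p(1-\chi_k)+\xi_k+2p\sum_{i>k}|\xi_i-\tau_i| .$$

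The code functions that are positive at $\xi^\tau$ have the sum $Y_\tau(\xi)=\sum_\rho w_{k,\rho,\pi_\tau(\rho)}$. Thus $\sum_{j\in T_\tau}F_j=Y_\tau+C-Z_\tau$, and $(C_\tau)$ says that

$$Z_\tau(\xi)-Y_\tau(\xi)\ge p+1.\tag{10}$$

If $\xi$ agrees with $\tau$ in the inputs above $k$, the left side is at most $p+\xi_k$. This proves (b).

For (a), let $t>\tau$. If $t$ agrees with $\tau$ above $k$, then $t_k=1$ and $k(t)\ne k$. In this case $Z_\tau(\xi^t)=p+1$ and $Y_\tau(\xi^t)=0$. Otherwise $Z_\tau(\xi^t)\ge2p$. Moreover $Y_\tau(\xi^t)\le p-1$, because $\pi_t$ and $\pi_\tau$ are distinct polynomials of degree less than $p$. So (10) holds in both cases.

*The image.* Let $U$ and $I$ be two further sets of $p$ classes each. Then $\kappa=3+2p+|J|=O(p^9)$. The image has $\ell$ columns, where $\ell$ is chosen below. The pixels of the first row have the list $U$ and are joined by wires. The box occupies the lower left corner, from the third row down. All remaining pixels form one region, with list $I\cup J$. We use the map $f$ and take $\alpha=b^0=\frac12$.

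The main edges are the $\ell$ edges between the first two rows, and they have $\lambda_e=1/p$. Their penalties are nonnegative, since a pixel in the first row has mass at least $1/p$ on some class of $U$.

*The first round.* By Lemma 5.2(i), each probe edge has penalty at least $-\frac14$, with equality only if $a=0$ and $b=z_e=\frac12$. All other penalties, and $c$, are nonnegative. These bounds are attained simultaneously when $\mu=0$, the first row is uniform on $U$, and the region is uniform on $I$.

Hence every optimum attains all of them. The region then carries a single vector, which vanishes on $J$ and has entries at most $1/p$. So this vector is uniform on $I$. The standard rule adds (6) on each probe edge and $x_v(I)\le z_e$ on each main edge.

*The later rounds.* Suppose that, in addition, $x_v(T_\tau)\le z_e$ has been added on each main edge for all $\tau<t$. Then assumption (i) of Proposition 5.3 holds. For (ii), let the first row be uniform on $U$, let the region carry $f(\xi^t)$, and put $z_e=1/p$ on the main edges. This is feasible by (a), since $f_j\le1/p$ and the classes of $I$ have no mass.

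So in round $t+2$ all penalties vanish and the region carries $f(\xi^t)$. Exactly the main edges are violated, and (3) selects $T_t$ on each of them. By induction this holds for every state $t$. In each of the first $2^p$ rounds, the main edges thus have $z_e=1/p<1=\delta_e$, and the wires have $z_e=0$.

*The values.* Let $N$ be the number of pixels in or adjacent to the box. By Proposition 5.3, $N$ is polynomial and does not depend on $\ell$, once $\ell$ exceeds the width of the box. We choose $\ell=9pN$.

At an admissible point, these $N$ pixels and the edges meeting the box contribute at most $5N+4N=\ell/p$ to the energy. All other pixels have cost zero on their lists. Hence the optimal value is at most $2\ell/p$ in each of the first $2^p$ rounds.

The lists at the two ends of a main edge are disjoint, so $v(LP1)\ge\ell$. An admissible labeling which is constant on the first row and on the region has energy at most $\ell+\ell/p$. This proves (i) and (ii). All costs are multiples of $\frac18$, and multiplication by $8$ gives the stated data. □

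By the bounds in section 2, both the gap and the logarithm of the number of rounds in Theorem 6.2 are best possible up to the exponent of $\kappa$.

## 7 Concluding remarks

The first model of [4] and the strengthened second model give the same bound. The first obtains it from one linear program of polynomial size. With the standard rule, the second may need a constant fraction of its exponentially many inequalities. It may also give almost no information about the optimum for exponentially many rounds.

These are worst-case results for constructed data, and they do not predict the behavior on natural images. They concern most violated inequalities at optimal LP solutions. Methods that separate other points, such as the one in [2], are not covered. The exact count in Theorem 4.1 and the large gap in Theorem 6.2 are proved for the standard rule only.

All our images contain cycles. It remains open whether Algorithm CP is polynomial on a single row, where (LP1) is integral and the problem is solved by a shortest path algorithm [4].
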